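# A short proof of the 1/3 bound for generalized maximum linear arrangement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hassin and Rubinstein gave a randomized $\frac13$-approximation algorithm for the GENERALIZED MAXIMUM LINEAR ARRANGEMENT PROBLEM with non-negative symmetric weights. It also approximates MAX CUT WITH GIVEN SIZES OF PARTS within $\frac13$, for all sizes at once. We derive both guarantees from one counting inequality. The same inequality proves the deterministic $O(m+n\log n)$-time version, for $n$ vertices and $m$ edges, once a final comparison with the reversed permutation is added. An example shows that this comparison cannot be omitted.

*Keywords:* Approximation algorithms; Linear arrangement; Maximum cut

## 1. Introduction

An instance of the GENERALIZED MAXIMUM LINEAR ARRANGEMENT PROBLEM (GMLAP) consists of real points $x_1\le\cdots\le x_n$ and non-negative symmetric weights $w_{i,j}$ on $V=\{1,\dots,n\}$. A permutation $\pi$ places vertex $\pi_i$ at $x_i$, and the objective is to maximize
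$$\operatorname{val}(\pi)=\sum_{i<j}w_{\pi_i,\pi_j}(x_j-x_i).$$

The choice $x_i=i$ gives MAXIMUM LINEAR ARRANGEMENT. For this case the ratio $\frac12$ is known [2,4], and there is an approximation scheme when the weights form a metric [3]. The choice of $p$ zeros followed by $n-p$ ones gives MAX CUT WITH GIVEN SIZES OF PARTS, for which Ageev and Sviridenko [1] obtained the ratio $\frac12$ by linear programming. The GMLAP is in turn a MAXIMUM QUADRATIC ASSIGNMENT PROBLEM in which one matrix obeys the triangle inequality. The ratios $\frac14$ [2] and $\frac{e-1}{2e}\approx0.316$ [6] for that problem therefore apply to it.

Hassin and Rubinstein [4] achieved the ratio $\frac13$ for the GMLAP. They construct a random permutation, independent of $x$, each of whose prefixes is in expectation a $\frac13$-approximate cut of its size. Their proof, the only one we know, bounds the optimal and the approximate cut in terms of a degree threshold and three further parameters. It then eliminates one parameter, splits the range of another into two cases, and minimizes a rational function of two variables.

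We keep their algorithm and replace this optimization by a direct count (Lemma 1): the $2p$ vertices of largest degree cover at least $\frac23$ as much weight as any cut with a side of size $p$. The algorithm cuts half of the covered weight, and $\frac12\cdot\frac23=\frac13$. The deterministic version follows from the same count, without conditional expectations. That version needs a small correction to the algorithm printed in [4], which we explain after Theorem 4.

The pairing of vertices, the separation probabilities and the decomposition (1) are taken from [4]. The plan of covering with $2p$ vertices and keeping half of them appears in [4, Section 5], for a single $p$ and with a partial cover subroutine in place of sorting. The comparison of degrees that opens our proof of Lemma 1 is used in a similar form by Manurangsi [5, Observation 6] for MAX $k$-VERTEX COVER. Our proofs do not depend on any cited result.

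Section 2 treats a single cut and Section 3 proves the main result. Section 4 shows that the same algorithm also attains the known ratio $\frac12$ for MAXIMUM LINEAR ARRANGEMENT.

An *edge* is a pair $\{i,j\}$ with $i\ne j$ and $w_{i,j}>0$, and $m$ is the number of edges. We write $w(X,Y)$ for the weight of the edges between disjoint sets $X$ and $Y$. The *degree* $d(i)$ is the weight of the edges at $i$. For $X\subseteq V$,

- $d(X)=\sum_{i\in X}d(i)$;
- $c(X)$ is the weight of the edges *covered* by $X$, those with at least one end in $X$;
- $\delta(X)$ is the weight of the edges *cut* by $X$, those with exactly one end in $X$.

Let $opt=\max_\pi\operatorname{val}(\pi)$ and $opt_p=\max_{|X|=p}\delta(X)$. Since $\delta(X)=\delta(V\setminus X)$, we have $opt_p=opt_{n-p}$.

## 2. MAX CUT WITH GIVEN SIZES OF PARTS

Number the vertices so that $d(1)\ge\cdots\ge d(n)$, and let $P_p=\{1,\dots,2p\}$ for $p\le n/2$.

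**Lemma 1.** *For $1\le p\le n/2$, we have $c(P_p)\ge\frac23\,opt_p$.*

**Proof.** Write $P=P_p$ and let $O$ be any set of $p$ vertices. Then $|P\setminus O|=2p-|O\cap P|\ge2|O\setminus P|$, and no vertex outside $P$ has larger degree than a vertex in $P$. Hence $d(P\setminus O)\ge2d(O\setminus P)$, and
$$\delta(O)\;\le\;c(O\cap P)+d(O\setminus P)\;\le\;c(O\cap P)+\tfrac12d(P\setminus O)\;\le\;\tfrac32c(P).$$
For the last step, note that $c(O\cap P)+\frac12d(P\setminus O)$ counts only edges covered by $P$. Such an edge has coefficient at most $1+\frac12$ if it has an end in $O\cap P$, and at most $\frac12+\frac12$ otherwise. □

We refer to $\{1,2\},\{3,4\},\dots$ as the *couples*.

**Theorem 2.** *Let $1\le p\le n/2$. Form $S$ by choosing one vertex from each of the first $p$ couples, using independent fair coins. Then $\mathbb E\,\delta(S)\ge\frac13\,opt_p$.*

**Proof.** Consider an edge $\{u,v\}$ with $u\in P_p$. If it is a couple, then $S$ always cuts it. Otherwise, turning over the coin of $u$ changes whether $u\in S$ and does not affect $v$, so $S$ cuts the edge with probability $\frac12$. Thus $\mathbb E\,\delta(S)\ge\frac12c(P_p)\ge\frac13\,opt_p$. □

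## 3. Generalized maximum linear arrangement

For a permutation $\pi$, let $L_p$ and $R_p$ be the sets of its first $p$ and last $p$ vertices. Let $g_p=x_{p+1}-x_p\ge0$. An edge passes over the $p$th gap exactly when $L_p$ cuts it. Therefore
$$\operatorname{val}(\pi)=\sum_{p=1}^{n-1}g_p\,\delta(L_p),\qquad\text{and so}\qquad opt\le\sum_{p=1}^{n-1}g_p\,opt_p.\tag{1}$$

Fig. 1 gives the randomized algorithm of [4]. The next theorem is the main result of that paper [4, Theorem 3].

> *Randomized_GMLA*
>
> **input** Non-negative symmetric weights on $V$.
>
> **returns** A permutation $\pi$ of $V$.
>
> **begin**
> 1. Number the vertices by non-increasing degree.
> 2. For $i=1,\dots,\lfloor n/2\rfloor$, put the couple $\{2i-1,2i\}$ in positions $i$ and $n+1-i$, choosing between the two orders by an independent fair coin.
> 3. If $n$ is odd, put vertex $n$ in the middle position.
>
> **end**

Fig. 1. The algorithm of Hassin and Rubinstein.

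**Theorem 3.** *The permutation $\pi$ produced by Randomized_GMLA satisfies*

(a) *$\mathbb E\,\delta(L_p)\ge\frac13\,opt_p$ for every $p=1,\dots,n-1$;*

(b) *$\mathbb E\operatorname{val}(\pi)\ge\frac13\,opt$ for every $x_1\le\cdots\le x_n$.*

**Proof.** For $p\le n/2$, apply Theorem 2 to $L_p$. For $p>n/2$, apply it to the complement $R_{n-p}$ of $L_p$. This proves (a), and (b) follows by (1). □

We turn to the deterministic algorithm, which we call *Two_Way_GMLA*. It replaces the coin for the $i$th couple by the following rule: choose the order that maximizes
$$w(\pi_i,R_{i-1})+w(\pi_{n+1-i},L_{i-1}),\tag{2}$$
where $L_0=R_0=\emptyset$ and ties are broken arbitrarily. This is the rule of [4], a version for couples of the classical greedy rule for MAX CUT [8]. We add one final step. For the GMLAP, the algorithm returns the better of $\pi$ and its reversal $\bar\pi$. For the cut problem with size $p$, it returns the better of $L_p$ and $R_p$.

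**Theorem 4.** *Given the list of weighted edges, Two_Way_GMLA finds $\frac13$-approximate solutions to the GMLAP and to MAX CUT WITH GIVEN SIZES OF PARTS for all $p=1,\dots,n-1$, in total time $O(m+n\log n)$.*

**Proof.** The two possible values of (2) add up to the weight joining the $i$th couple to the earlier couples. So at least half of this weight ends up between $L_i$ and $R_i$, as does the edge within the couple, if there is one. Thus, for $p\le n/2$, at least half of the weight inside $P_p=L_p\cup R_p$ lies between $L_p$ and $R_p$, and
$$\delta(L_p)+\delta(R_p)=w(P_p,V\setminus P_p)+2w(L_p,R_p)\ge c(P_p).\tag{3}$$
Lemma 1 now gives
$$\delta(L_p)+\delta(R_p)\ge\tfrac23\,opt_p.\tag{4}$$
Taking complements extends (4) to $p>n/2$, which proves the claim for cuts. The sets $R_p$ are the prefixes of $\bar\pi$, so (1) and (4) give $\operatorname{val}(\pi)+\operatorname{val}(\bar\pi)\ge\frac23\,opt$. This proves the claim for the GMLAP.

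Computing and sorting the degrees takes $O(m+n\log n)$ time. Evaluating (2) requires only the edges at the current couple. All the cut values come from
$$\delta(R_{n-p})=\delta(L_p)=\delta(L_{p-1})+d(\pi_p)-2w(\pi_p,L_{p-1}),$$
and the values of $\pi$ and $\bar\pi$ then come from (1). These steps take $O(m+n)$ time. □

The final step is absent from the algorithm of [4, Theorem 4], which fixes $\pi_1=1$ and returns $\pi$. Without it the guarantee can fail. Take unit edges $\{1,3\},\{1,4\},\{2,5\},\{2,6\}$ and $x=(0,0,1,1,1,1)$. Then $L_2$ is $\{1,3\}$ or $\{1,4\}$, so $\operatorname{val}(\pi)=\delta(L_2)=1$, whereas $opt=\delta(\{1,2\})=4$.

In fact, no deterministic choice of one permutation that ignores $x$ has a constant ratio. In a star with unit weights, some end position holds a leaf. For one of $x=(0,1,\dots,1)$ and $x=(0,\dots,0,1)$, the value is then $1$ while $opt=n-1$. One random bit is enough, however. By (4), a fair choice between $\pi$ and $\bar\pi$, neither of which depends on $x$, satisfies both parts of Theorem 3.

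**Remark.** The degree order enters the approximation bounds only through Lemma 1, so one may trade running time for a better ratio. Suppose that each successive vertex is instead chosen to cover the most new weight. By the standard greedy argument [7], if $|O|=p$, then each choice gains at least a $1/p$ fraction of the amount by which the covered weight falls short of $c(O)$, because some vertex of $O$ would do so. Hence
$$c(P_p)\ge\bigl(1-(1-1/p)^{2p}\bigr)c(O)\ge(1-e^{-2})\,\delta(O).$$
With this order the proofs above give the ratio $\frac12(1-e^{-2})>0.432$. Using a heap, the running time becomes $O((m+n)\log n)$. Greedy covering is used in a related way in [6].

## 4. MAXIMUM LINEAR ARRANGEMENT

When the points are symmetric about their midpoint, inequality (3) gives the ratio $\frac12$, so no separate algorithm is needed.

**Theorem 5.** *If $g_p=g_{n-p}$ for all $p$, and in particular if $x_i=i$, then Two_Way_GMLA returns a permutation of value at least $\frac12\,opt$.*

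**Proof.** Let $L_p^*$ and $R_p^*$ be the sets of the first $p$ and last $p$ vertices of an optimal permutation $\pi^*$. For $p\le n/2$ they are disjoint, so the degree order and (3) give
$$\delta(L_p^*)+\delta(R_p^*)\le d(L_p^*\cup R_p^*)\le d(P_p)\le2c(P_p)\le2\bigl(\delta(L_p)+\delta(R_p)\bigr).$$
Taking complements extends the inequality between the outer terms to $p>n/2$. By (1),
$$\operatorname{val}(\pi^*)+\operatorname{val}(\overline{\pi^*})\le2\bigl(\operatorname{val}(\pi)+\operatorname{val}(\bar\pi)\bigr).$$
Since the gaps are symmetric, reversing a permutation preserves its value. Hence $opt\le2\operatorname{val}(\pi)$. □
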